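# The exact worst-case noise threshold for decentralised linear programming in event detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a sensor network can solve the event detection linear program of Yuan, Ling and Tian in a number of communication rounds that does not grow with its size. The influence matrix is symmetric and nonnegative, with unit diagonal. Let $\rho$ bound the total coupling of a sensor to the other sensors, and let $\gamma\le\rho$ bound its coupling to those at which events occur. Let $\varepsilon>0$ bound the noise, and let $\theta\ge\varepsilon$ be the tolerance in the program. We find an explicit threshold $\kappa(\rho,\gamma)$. If $\theta\ge\kappa\varepsilon$, an iteration that broadcasts one scalar per sensor per round converges geometrically to the unique optimum, whatever the event amplitudes. For $\rho<1$ this is the known DLP iteration. For $\gamma<1\le\rho$, where diagonal dominance is not required, it is a new capped version. If $\theta<\kappa\varepsilon$, every decentralised algorithm needs $\Omega(L)$ rounds on some $L$-sensor instances to come within a fixed sup-norm distance of an optimum. We also find the exact threshold of DLP on diagonally dominant nearest-neighbour grids. The earlier exactness condition for DLP turns out to be insufficient as stated, and our results replace it.

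**Keywords:** wireless sensor network; event detection; linear programming; decentralised algorithm; round complexity; sharp threshold.

## 1 Introduction

In a large wireless sensor network (WSN), an event such as a crack or a leak is felt only by nearby sensors. It is natural to hope that it can also be estimated by nearby sensors, after a few exchanges of messages. Local influence does not guarantee this. When the estimate is defined by an optimisation problem, a chain of active constraints can tie its value at one sensor to a reading on the far side of the network.

The decentralised linear programming (DLP) algorithm of Ling et al. (2010) and Yuan et al. (2015a) addresses one such problem: minimise the total event amplitude while fitting every reading to within a tolerance $\theta$. The main result of Yuan et al. (2015a, Proposition 2) concerns strictly diagonally dominant influence matrices whose extreme row sums satisfy $(s_{\min}-1)/(s_{\max}-1)>1/\beta$. It asserts that DLP solves the program exactly if $\theta$ is at least $\beta$ times the noise level and every event amplitude is at least $\beta+1$ times that level. Their experiments also show DLP succeeding without diagonal dominance, a case which their analysis does not cover. The companion paper (Yuan et al., 2015b) works with a different, least squares formulation.

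Several other lines of work bear on the question. A fixed point of DLP solves a linear complementarity problem, and the relation of such problems to linear programs goes back to Mangasarian (1976). Meinshausen et al. (2007) show that the Lasso and the Dantzig selector coincide when the *inverse* Gram matrix is diagonally dominant. Their variables are unconstrained in sign, so a Lasso solution is automatically feasible for the linear program. In our problem, feasibility is exactly what can fail. Conditions that exclude false alarms in $\ell_1$ estimation are given by Tropp (2006) and Wainwright (2009), and in terms of local sparsity by Papyan et al. (2017). Rebeschini and Tatikonda (2019) and Shin et al. (2022) prove spatial decay of sensitivity in network optimisation under curvature and regularity assumptions. Kuhn et al. (2006) study local approximation of covering and packing programs. To our knowledge, none of this work identifies the tolerance at which the event detection program becomes locally solvable.

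This paper identifies that tolerance. Its contributions are as follows.

- For diagonally dominant matrices, we find the smallest ratio of tolerance to noise that makes DLP exact on all instances with given coupling bounds. No condition on amplitudes or on the smallest row sum is needed. It follows that the earlier assertion is false for every $\beta>1$ (Corollary 3), so our theorem corrects it as well as extending its scope.
- We replace diagonal dominance by the condition that each sensor's coupling to *events* at other sensors is below one. With a large enough tolerance, a capped version of DLP is then exact, at the same communication cost per round (Theorem 2(b)).
- We show that the thresholds belong to the problem and not just to these iterations. Below them, any algorithm needs linearly many rounds in the worst case to approximate an optimum in the sup norm, even with unlimited computation and message size (Theorem 2(c)).
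- In the range of Theorem 2(b), and for diagonally dominant matrices with unrestricted event positions, our error bound after $t$ rounds is within a factor of two of the best possible for deterministic algorithms (Proposition 4).
- For diagonally dominant nearest-neighbour grids we compute the exact threshold of DLP (Proposition 5).

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 contains the results. Sections 5 and 6 give numerical examples and an application to structural health monitoring, and Section 7 concludes. The longer arguments are in the appendices.

## 2 Problem formulation

Consider $L$ sensors in the plane. Two sensors are neighbours if they are within communication range, and the resulting graph is connected. We use the model of Yuan et al. (2015a).

**(A1)** *Events are located at sensors. Their amplitudes form a vector $\mathbf c^0\ge\mathbf 0$ with support $\mathcal E$.*

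**(A2)** *The influence matrix is $\mathbf F=\mathbf I+\mathbf A$, where $\mathbf A=(a_{ij})$ is symmetric and nonnegative with zero diagonal, and $a_{ij}=0$ unless $i$ and $j$ are neighbours.*

**(A3)** *Sensor $i$ observes the entry $b_i$ of $\mathbf b=\mathbf F\mathbf c^0+\mathbf n$, where $\mathbf n$ is noise.*

The network must solve

$$\min_{\mathbf c}\ \mathbf 1^T\mathbf c\qquad\text{s.t.}\qquad \|\mathbf F\mathbf c-\mathbf b\|_\infty\le\theta,\quad \mathbf c\ge\mathbf 0. \tag{1}$$

For $0<\gamma\le\rho<\infty$ and $\varepsilon>0$, let $\mathcal I(\rho,\gamma,\varepsilon)$ be the class of instances, of all sizes, that satisfy

$$\max_i\sum_j a_{ij}\le\rho,\qquad \max_i\sum_{j\in\mathcal E}a_{ij}\le\gamma,\qquad \|\mathbf n\|_\infty\le\varepsilon. \tag{2}$$

Strict diagonal dominance corresponds to $\rho<1$. The parameter $\gamma$ measures local sparsity, in the spirit of Papyan et al. (2017). Taking $\gamma=\rho$ leaves the event positions unrestricted.

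We always assume $\theta\ge\varepsilon$. This makes $\mathbf c^0$ feasible, whereas for $\theta<\varepsilon$ even a one-sensor instance can be infeasible. Write $\theta_\pm=\theta\pm\varepsilon$ and $\mathbf u=\theta\mathbf 1-\mathbf n$. The noise bound then says exactly that $\theta_-\le u_i\le\theta_+$ for all $i$. For a candidate $\mathbf c$, define its error and residual by

$$\mathbf x=\mathbf c^0-\mathbf c,\qquad \mathbf r=\mathbf F\mathbf c-\mathbf b+\theta\mathbf 1=\mathbf u-\mathbf F\mathbf x. \tag{3}$$

A vector $\mathbf c\ge\mathbf 0$ is feasible if and only if $0\le r_i\le2\theta$ for all $i$. For $\eta\ge0$, an *$\eta$-solution* is a vector $\hat{\mathbf c}\ge\mathbf 0$ with $\|\mathbf F\hat{\mathbf c}-\mathbf b\|_\infty\le\theta+\eta$ whose objective exceeds the optimal value of (1) by at most $\eta L$.

In a *$t$-round algorithm*, each sensor starts with its own reading. It may also know the whole network, the matrix $\mathbf F$ and all parameters. Neighbours exchange arbitrary messages for $t$ synchronous rounds, and then sensor $i$ outputs $\hat c_i$. Thus $\hat c_i$ depends on the readings only through those within $t$ hops of $i$.

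## 3 Decentralised algorithms

With $[s]^+=\max\{s,0\}$, the DLP algorithm is

$$\mathbf c(0)=\mathbf 0,\qquad \mathbf c(t+1)=[\mathbf b-\theta\mathbf 1-\mathbf A\mathbf c(t)]^+. \tag{4}$$

In its first step, many neighbours of a strong event may report events of their own. Subtracting all these reports can erase the true event in the second step. To prevent this, we limit the total weight of the reports that a sensor subtracts. For a cap $\tau\in(0,1)$ and $\mathbf c\ge\mathbf 0$, put

$$\Phi_i(\mathbf c)=\max\Big\{\sum_j w_jc_j:\ 0\le w_j\le a_{ij},\ \sum_jw_j\le\tau\Big\}. \tag{5}$$

This is a fractional knapsack, of the kind used for budgeted uncertainty by Bertsimas and Sim (2004). It is evaluated by sorting.

---

**Algorithm 1** Capped DLP at sensor $i$

1. Set $c_i(0)=0$. Repeat steps 2–4 for $t=0,1,2,\dots$
2. Broadcast $c_i(t)$ and collect the values $c_j(t)$ of the neighbours.
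3. Visit the neighbours in decreasing order of $c_j(t)$. Give each the weight $w_j$ equal to the smaller of $a_{ij}$ and the unused part of $\tau$. Then $\Phi_i(\mathbf c(t))=\sum_jw_jc_j(t)$.
4. Set $c_i(t+1)=[b_i-\theta-\Phi_i(\mathbf c(t))]^+$.

---

If $\rho\le\tau$, the cap has no effect and Algorithm 1 is DLP. In both algorithms the first exchange can be skipped, so $\mathbf c(t+1)$ is available after $t$ rounds.

## 4 Convergence property and its limits

We first bound the error of a fixed point of (4). We then prove the main theorem, and finally examine the convergence rate and grid deployments.

Since $b_i-\theta-(\mathbf A\mathbf c)_i=c_i-r_i$, we have

$$c_i=[b_i-\theta-(\mathbf A\mathbf c)_i]^+\quad\Longleftrightarrow\quad c_i\ge0,\quad r_i\ge0,\quad c_ir_i=0. \tag{6}$$

In terms of the error, the same condition reads

$$x_i=\min\{c_i^0,\ u_i-(\mathbf A\mathbf x)_i\}. \tag{7}$$

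**Proposition 1:** *Consider an instance of $\mathcal I(\rho,\gamma,\varepsilon)$ with $\gamma<1$. Let $\mathcal U\supseteq\mathcal E$ be a set of sensors with $\sum_{j\in\mathcal U}a_{ij}\le\nu<1$ for all $i$. There is a unique $\mathbf c$ that vanishes outside $\mathcal U$ and satisfies (6) on $\mathcal U$. Its one-sided errors $m=\max_i[x_i]^+$ and $M=\max_i[-x_i]^+$ obey*

$$m\le\theta_++\nu M,\qquad M\le\frac{[\gamma\theta_+-\theta_-]^+}{1-\gamma\nu}. \tag{8}$$

*Proof:* The update (4), restricted to $\mathcal U$, is a contraction in the sup norm. This gives existence and uniqueness.

The error vanishes outside $\mathcal U$, so (7) gives $m\le\theta_++\nu M$. Suppose that $M>0$, and take $i$ with $x_i=-M$. As $c^0_i\ge0$, (7) gives $M=(\mathbf A\mathbf x)_i-u_i$. Positive entries of $\mathbf x$ occur only in $\mathcal E$, and hence

$$M\le\gamma m-\theta_-\le\gamma\theta_+-\theta_-+\gamma\nu M.$$

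This is the second bound. □

Define the threshold

$$\kappa(\rho,\gamma)=\begin{cases}\dfrac{1+\rho}{1+\rho-2\rho\gamma}&\text{if }\rho<1,\\[2ex] \dfrac{1+\gamma}{1-\gamma}&\text{if }\gamma<1\le\rho,\\[2ex] \infty&\text{if }\gamma\ge1.\end{cases} \tag{9}$$

**Theorem 2:** *Let $0<\gamma\le\rho$ and $\theta\ge\varepsilon>0$, and consider the instances of $\mathcal I(\rho,\gamma,\varepsilon)$.*

*(a) If $\rho<1$ and $\theta\ge\kappa(\rho,\gamma)\varepsilon$, then (1) has a unique optimum $\mathbf c^*$, and DLP satisfies*

$$\|\mathbf c(t)-\mathbf c^*\|_\infty\le\rho^t\|\mathbf c^*\|_\infty.$$

*(b) If $\gamma<1$ and $\theta\ge\frac{1+\gamma}{1-\gamma}\varepsilon$, then, whatever $\rho$ is, (1) has a unique optimum $\mathbf c^*$, and $\mathbf c^0-\theta_+\mathbf 1\le\mathbf c^*\le\mathbf c^0$. Capped DLP with any $\tau\in[\gamma,1)$ satisfies*

$$\|\mathbf c(t)-\mathbf c^*\|_\infty\le\tau^t\|\mathbf c^*\|_\infty.$$

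*If also $\rho\gamma<1$, DLP itself converges, with error at most $(\rho\gamma)^{t/2}\|\mathbf c^*\|_\infty$.*

*(c) If $\theta<\kappa(\rho,\gamma)\varepsilon$, there are constants $\delta,\eta_0>0$ and an integer $\ell$, depending only on $\rho,\gamma,\varepsilon,\theta$, with the following property. For every $t\ge0$ there are two instances with $L=(2t+3)\ell$ sensors, and with readings bounded independently of $t$, such that every $t$-round algorithm*

- *on at least one of them, returns a vector at sup-norm distance at least $\delta/2$ from every optimum;*
- *on at least one of them, fails to return an $\eta$-solution for $\eta=\eta_0/(2t+3)^2$.*

*For a randomised algorithm, each failure has probability at least $1/2$.*

*Proof:* (a) Apply Proposition 1 with $\mathcal U$ the whole network and $\nu=\rho$, and let $\mathbf c^*$ be the fixed point. The error bound for DLP follows by contraction. Since $\theta_++\theta_-=2\theta$,

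$$\theta\ge\kappa(\rho,\gamma)\varepsilon\iff 2\rho\gamma\theta\le(1+\rho)\theta_-\iff\rho(\gamma\theta_+-\theta_-)\le(1-\gamma\rho)\theta_-. \tag{10}$$

So (8) gives $\rho M\le\theta_-$. If $c_i^*>0$, then $r_i=0$. If $c_i^*=0$, then $x_i=c^0_i\ge0$ and

$$0\le r_i=u_i-x_i-(\mathbf A\mathbf x)_i\le\theta_++\rho M\le2\theta.$$

Thus $\mathbf c^*$ is feasible. By Lemma 7 in Appendix A.I, it is the unique optimum.

(b) The hypothesis says that $\gamma\theta_+\le\theta_-$. As in the primal–dual witness method (Wainwright, 2009), we solve on the true support and then check the other sensors. Apply Proposition 1 with $\mathcal U=\mathcal E$ and $\nu=\gamma$, and call the resulting vector $\mathbf c^*$. Then $M=0$ and $m\le\theta_+$, so $\mathbf 0\le\mathbf x\le\theta_+\mathbf 1$.

Consequently $r_i\le u_i\le2\theta$ for all $i$. For $i\notin\mathcal E$ we also have $r_i\ge\theta_--\gamma\theta_+\ge0$. Hence $\mathbf c^*$ is feasible and satisfies (6) at every sensor. By Lemma 7, it is the unique optimum.

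In (5), the weights $w_j=a_{ij}$ on $\mathcal E$ and $w_j=0$ elsewhere are admissible. Since $\mathbf c^*$ is supported in $\mathcal E$, it follows that $\Phi_i(\mathbf c^*)=(\mathbf A\mathbf c^*)_i$. So $\mathbf c^*$ is a fixed point of Algorithm 1. Each $\Phi_i$ is a maximum of linear forms with $\ell_1$ norm at most $\tau$. The update is therefore a $\tau$-contraction in the sup norm, which gives the error bound.

For DLP, put $\mathbf e(t)=\mathbf c(t)-\mathbf c^*$. From (4),

$$[\mathbf e(t+1)]^+\le\mathbf A[-\mathbf e(t)]^+,\qquad[-\mathbf e(t+1)]^+\le\mathbf A[\mathbf e(t)]^+.$$

As $\mathbf e(0)\le\mathbf 0$, the iterates are alternately lower and upper bounds, as in the message passing of Chandar et al. (2010). The vector $[-\mathbf e(t)]^+$ is supported in $\mathcal E$. So the error norm is multiplied by at most $\gamma$ in a step from even $t$, and by at most $\rho$ in a step from odd $t$. The claim follows because $\gamma\le\sqrt{\rho\gamma}$.

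(c) The instances are rings of odd length whose active constraints carry a perturbation around the network without attenuation. The proof is in Appendix A.II–A.IV. □

**Remark 1:** In (a) and (b), $\|\mathbf c^*\|_\infty\le\|\mathbf b\|_\infty$ by (6), and an iterate within $\eta/(1+\rho)$ of $\mathbf c^*$ is an $\eta$-solution. For fixed parameters and bounded readings, an $\eta$-solution therefore takes $O(\log(1/\eta))$ rounds at or above the threshold. Below the threshold it takes $\Omega(\eta^{-1/2})$ rounds in the worst case.

**Remark 2:** In (b), the optimum has no false alarms and detects every event of amplitude greater than $\theta+\varepsilon$. The sensors need not know $\gamma$, since the cap $\tau=\theta_-/\theta_+$ is admissible whenever (b) applies.

**Remark 3:** The cap cannot be dropped when $\gamma<1<\rho\gamma$. Take $k$ sensors with events of amplitude $C$ and $K$ sensors without events. Couple every pair from different groups with weight $\gamma/k$, where $k,K$ are chosen so that $\rho'=\gamma K/k\in(1/\gamma,\rho]$. With no noise and large $C$, the values of $\mathbf c(1)$ on the two groups are $C-\theta$ and $\gamma C-\theta$. Since $\rho'\gamma>1$, we get $\mathbf c(2)=\mathbf 0$, and DLP oscillates for ever.

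We next specialise to the matrices considered by Yuan et al. (2015a).

**Corollary 3:** *Let $0<\rho<1$ and $\theta\ge\varepsilon>0$. DLP converges to an optimum of (1) on every instance of $\mathcal I(\rho,\rho,\varepsilon)$ if and only if*

$$\theta\ge\frac{1+\rho}{(1-\rho)(1+2\rho)}\,\varepsilon. \tag{11}$$

*If (11) fails, the limit of DLP can be infeasible even when all row sums of $\mathbf A$ equal $\rho$ and all event amplitudes are arbitrarily large.*

*Proof:* The factor in (11) is $\kappa(\rho,\rho)$, so sufficiency is Theorem 2(a). If (11) fails, use the ring of Appendix A.III with $k=K-1$. All its row sums equal $\rho$, its amplitudes can be arbitrarily large, and it has an optimum with $c_ir_i>0$ for some $i$. The limit of DLP satisfies (6), so it differs from that optimum. If the limit were feasible, Lemma 7 would make it the only optimum, a contradiction. □

**Remark 4:** Equal row sums satisfy the row sum condition of Yuan et al. (2015a, Proposition 2) for every $\beta>1$. The factor in (11) tends to infinity as $\rho\to1$. Their proposition therefore fails for each such $\beta$, and any valid version must take the strength of the coupling into account.

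**Proposition 4:** *Let $\gamma<1$ and $\theta\ge\kappa(\rho,\gamma)\varepsilon$. If a deterministic $t$-round algorithm guarantees $\|\hat{\mathbf c}-\mathbf c^*\|_\infty\le\alpha\|\mathbf c^*\|_\infty$ on $\mathcal I(\rho,\gamma,\varepsilon)$, then $\alpha\ge\gamma^{t+1}/2$.*

*Proof:* Place clusters $V_0,\dots,V_{t+1}$ along a line, with $|V_l|=K^l$, so that only sensors in equal or consecutive clusters are neighbours. Put $g=\gamma K/(K+1)$, and couple every pair in $V_l\times V_{l+1}$ with weight $g/K^{l+1}$. All row sums of $\mathbf A$ are at most $g+g/K=\gamma$.

Let $\mathbf h$ take the value $h_l$ on $V_l$, where

$$h_{-1}=0,\qquad h_0=1,\qquad h_{l+1}=-h_l/g-h_{l-1}/K.$$

Then $\mathbf F\mathbf h$ vanishes on $V_0,\dots,V_t$. Moreover, $\|\mathbf h\|_\infty\to\gamma^{-(t+1)}$ as $K\to\infty$.

Set $\mathbf c^\pm=\mathbf 1\pm\mathbf h/\|\mathbf h\|_\infty$. The vector $\mathbf y=\mathbf F^{-1}\mathbf 1$ is positive, as in the proof of Lemma 7. Consider the two noiseless instances with event vectors $\mathbf c^\pm+\theta\mathbf y$. In these, $\mathbf c^\pm$ has zero residual, so it is the unique optimum by Lemma 7.

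The readings $\mathbf F\mathbf c^\pm+\theta\mathbf 1$ agree on $V_0,\dots,V_t$. The sensor in $V_0$ thus gives the same output in both instances, while its optimal values differ by $2/\|\mathbf h\|_\infty$. Since $\|\mathbf c^\pm\|_\infty\le2$, we obtain $\alpha\ge1/(2\|\mathbf h\|_\infty)$. Now let $K\to\infty$. □

After $t$ rounds, capped DLP with $\tau=\gamma$ achieves $\alpha=\gamma^{t+1}$ throughout the range of Theorem 2(b). So does DLP in Theorem 2(a) when $\gamma=\rho$. In these cases no deterministic method improves the guarantee by more than a factor of two.

A particular geometry can allow a smaller tolerance than (9). A *grid instance* has its sensors on a finite subset of $\mathbb Z^2$, with $a_{ij}\le\rho/4$ for nearest neighbours and $a_{ij}=0$ otherwise. For $0<\rho<1$, define

$$G=\sum_{s\ge0}\binom{2s}{s}^2\Big(\frac\rho4\Big)^{2s}=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-\rho^2\sin^2\phi}},\qquad \kappa_{\rm grid}(\rho)=\frac{1+\rho}{(1-\rho)\,(2(1+\rho)G-1)}. \tag{12}$$

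**Proposition 5:** *Let $0<\rho<1$ and $\theta\ge\varepsilon>0$. DLP converges to an optimum of (1) on every grid instance with $\|\mathbf n\|_\infty\le\varepsilon$ if and only if $\theta\ge\kappa_{\rm grid}(\rho)\varepsilon$. Below this threshold it fails on a full square grid with equal weights and arbitrarily large amplitudes.*

*Proof:* See Appendix B. □

## 5 Numerical examples

The failure described in Remark 4 can be checked by hand. Place four sensors on a cycle with weights $1/4$, and take

$$\mathbf c^0=(0,100,100,100)^T,\qquad\mathbf n=(-17,17,-17,17)^T,\qquad\theta=19.$$

The hypotheses of Yuan et al. (2015a, Proposition 2) hold with $\beta=1.1$. Here $\mathbf b=(33,142,133,142)^T$, and the fixed point of DLP is $\mathbf c=(0,108,60,108)^T$. It is infeasible, because $(\mathbf F\mathbf c-\mathbf b)_1=21>19$.

Table 1 evaluates (9) and (12). Its last column is a sufficient ratio for grids in which no sensor has more than one event among its four nearest neighbours.

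**Table 1** Thresholds for $\theta/\varepsilon$, rounded to two decimals

| $\rho$ | $\kappa(\rho,\rho)$ | $\kappa_{\rm grid}(\rho)$ | $\kappa(\rho,\rho/4)$ |
|---|---|---|---|
| $0.25$ | 1.11 | 1.08 | 1.03 |
| $4e^{-2}\approx0.54$ | 1.61 | 1.43 | 1.11 |
| $0.8$ | 3.46 | 2.52 | 1.22 |
| $0.9$ | 6.79 | 4.21 | 1.27 |

Yuan et al. (2015a, Corollary 3) give the ratio 4 for grids. The table shows that this is much more than weak coupling requires, and that it is not enough at $\rho=0.9$.

## 6 Structural health monitoring

In the steel frame example of Yuan et al. (2015a), the sensors form a grid, each communicates with up to four others, and the coupling between adjacent sensors is approximately $e^{-1}$. Consider the linear model with exactly these nearest-neighbour weights. Then $\rho=4/e>1$, so $\mathbf F$ is not diagonally dominant.

Their damage pattern consists of two adjacent joints. Adjacent grid points have no common neighbour, so we may take $\gamma=1/e$, which gives $\rho\gamma=4/e^2<1$. By Theorem 2(b), DLP converges to the unique optimum with error at most $(2/e)^t\|\mathbf c^*\|_\infty$, provided that

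$$\theta\ge\frac{e+1}{e-1}\,\varepsilon\approx2.16\,\varepsilon.$$

Within the linear model, this accounts for convergence without diagonal dominance. The guarantee holds for a frame of any size and any number of damaged joints, as long as no joint has more than one damaged neighbour.

If joints may have two damaged neighbours, then $\gamma=2/e$ and $\rho\gamma>1$. Capped DLP with $\tau=2/e$ is still exact for $\theta\ge\frac{e+2}{e-2}\varepsilon\approx6.57\,\varepsilon$.

## 7 Conclusion

On the class (2), the ratio $\theta/\varepsilon=\kappa(\rho,\gamma)$ separates two kinds of behaviour. At or above it, one scalar broadcast per sensor per round gives geometric convergence to the exact optimum, at a rate independent of network size. Below it, any algorithm needs linearly many rounds in the worst case to approximate an optimum to a fixed sup-norm accuracy. This lower bound uses influence matrices allowed by (A2), and we do not claim it for every fixed distance kernel. For diagonally dominant nearest-neighbour grids, the threshold of DLP is given by (12).

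## Appendix A

### I. Preliminary: optimality certificates

The first lemma is complementary slackness with an error term.

**Lemma 6:** *Let $\mathbf c$ be feasible for (1), with residual $\mathbf r$. Suppose that $\mathbf y$ satisfies the following conditions:*

- *$\mathbf F\mathbf y\le\mathbf 1$, with equality wherever $c_i>0$;*
- *$r_i=0$ wherever $y_i>0$, and $r_i=2\theta$ wherever $y_i<0$.*

*Then $\mathbf c$ is optimal. Moreover, for every $\eta$-solution $\hat{\mathbf c}$, the difference $\mathbf d=\hat{\mathbf c}-\mathbf c$ satisfies*

$$\sum_i\big(1-(\mathbf F\mathbf y)_i\big)\hat c_i+\sum_i|y_i|\,|(\mathbf F\mathbf d)_i|\le\eta\,(L+2\|\mathbf y\|_1). \tag{13}$$

*Proof:* The symmetry of $\mathbf F$ and the equality $(\mathbf 1-\mathbf F\mathbf y)^T\mathbf c=0$ give, for any $\hat{\mathbf c}$,

$$\mathbf 1^T\mathbf d=(\mathbf 1-\mathbf F\mathbf y)^T\hat{\mathbf c}+\sum_iy_i(\mathbf F\mathbf d)_i.$$

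Suppose that $\hat{\mathbf c}\ge\mathbf 0$ and $\|\mathbf F\hat{\mathbf c}-\mathbf b\|_\infty\le\theta+\eta$. The first term on the right is nonnegative, and $y_i(\mathbf F\mathbf d)_i\ge-\eta|y_i|$ for every $i$. Taking $\eta=0$ proves optimality. In general, $|y_i(\mathbf F\mathbf d)_i|\le y_i(\mathbf F\mathbf d)_i+2\eta|y_i|$. Summing and using $\mathbf 1^T\mathbf d\le\eta L$ gives (13). □

The positivity of the multiplier in the next lemma is a known feature of diagonally dominant complementarity problems; compare the $n$-step vectors of Pang and Chandrasekaran (1985).

**Lemma 7:** *Let $\mathbf c$ be feasible for (1), with $c_ir_i=0$ for all $i$. If its support $\mathcal S$ satisfies $\sum_{j\in\mathcal S}a_{ij}\le\nu<1$ for all $i$, then $\mathbf c$ is the unique optimum.*

*Proof:* The map $\mathbf y\mapsto\mathbf 1-\mathbf A_{\mathcal S\mathcal S}\mathbf y$ is a contraction that sends $[0,1]^{\mathcal S}$ into $[1-\nu,1]^{\mathcal S}$. Extend its fixed point by zeros. Then $y_i>0$ and $(\mathbf F\mathbf y)_i=1$ on $\mathcal S$, while $(\mathbf F\mathbf y)_i\le\nu<1$ elsewhere. So Lemma 6 applies.

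By (13) with $\eta=0$, any optimum vanishes outside $\mathcal S$ and satisfies $\mathbf F_{\mathcal S\mathcal S}\mathbf d_{\mathcal S}=\mathbf 0$. The matrix $\mathbf F_{\mathcal S\mathcal S}$ is strictly diagonally dominant, so $\mathbf d=\mathbf 0$. □

### II. Reduction of Theorem 2(c) to a family of rings

Let $q\ge3$ be odd, and read indices modulo $q$. For any numbers $z_1,\dots,z_q$, telescoping gives $2z_i=\sum_{l=0}^{q-1}(-1)^l(z_{i+l}+z_{i+l+1})$. Hence

$$\max_i|z_i|\le\tfrac12\sum_i|z_i+z_{i+1}|. \tag{14}$$

A *ring* consists of $q$ cells of $\ell$ sensors each, and two sensors are neighbours exactly when their cells are equal or consecutive. It is realised in the plane by small clusters at the vertices of a regular $q$-gon whose side is slightly less than the communication range.

**Lemma 8:** *Suppose that $\varepsilon\le\theta<\kappa(\rho,\gamma)\varepsilon$. There are constants $\ell$, $\delta>0$, $B>0$ and $M_0\ge0$ with the following property. For every odd $q\ge3$ there are a ring, a matrix $\mathbf F$ and a nonempty subset $Q_i$ of each cell $i$, together with an instance of $\mathcal I(\rho,\gamma,\varepsilon)$ with matrix $\mathbf F$ for each $\boldsymbol\mu\in[0,\delta]^q$, such that:*

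*(R1) The readings are bounded independently of $q$ and $\boldsymbol\mu$. Those in cell $i$ depend on $\boldsymbol\mu$ only through $\mu_{i-1}+\mu_i$ and $\mu_i+\mu_{i+1}$.*

*(R2) For every $\eta\ge0$, the average over $Q_i$ of any $\eta$-solution is within $B\eta q^2$ of $M_0+\mu_i$.*

Parts III and IV prove the lemma. We first deduce the theorem by an indistinguishability argument of the kind standard in distributed computing (Linial, 1992).

*Proof of Theorem 2(c):* Put $q=2t+3$, and take the two instances given by

$$\mu_i^\pm=\frac\delta2\big(1\pm(-1)^i\big),\qquad i=1,\dots,q.$$

In both, $\mu_i+\mu_{i+1}=\delta$ for $1\le i<q$. By (R1), their readings agree in cells $2,\dots,q-1$. These cells contain all sensors within $t$ hops of cell $t+2$. The average output over $Q_{t+2}$ therefore has the same distribution in both instances.

The two target values $M_0+\mu^\pm_{t+2}$ differ by $\delta$. So in at least one instance, with probability at least $1/2$, the average misses its target by at least $\delta/2$. By (R2) with $\eta=0$, the output is then at distance at least $\delta/2$ from every optimum. By (R2) again, it is not an $\eta$-solution for $\eta=\delta/(3Bq^2)$. Take $\eta_0=\delta/(3B)$. □

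In the constructions below, unspecified couplings are zero and the noise is specified through $\mathbf u=\theta\mathbf 1-\mathbf n$. Constants in $O(\cdot)$ are independent of $q$, $\boldsymbol\mu$ and $\eta$.

### III. Proof of Lemma 8 for $\rho<1$

*Step 1. The network.* By (10), $2\rho\gamma\theta>(1+\rho)\theta_-$. We can therefore choose integers $1\le k<K$ such that $g=\rho k/K$ satisfies

$$g\le\gamma,\qquad\Delta:=2\theta-\frac{(1+\rho)\theta_-}{\rho g}>0.$$

When $\gamma=\rho$, we can take $k=K-1$ with $K$ large. Note that $1/g>\rho$. Choose $\delta>0$ with $\rho\delta\le2\varepsilon$ and $(1/g-\rho)\delta<\Delta$.

Cell $i$ consists of a set $P_i$ of $k$ sensors, a set $Q_i$ of $K$ sensors and one sensor $J_i$. Couple each pair in $P_i\times Q_i$ with weight $\rho/K$. Couple $J_i$ to each sensor of $Q_i\cup Q_{i+1}$ with weight $\rho/(2K)$. The row sums of $\mathbf A$ are $\rho$ on $P_i$ and at $J_i$, and $\rho(k+1)/K\le\rho$ on $Q_i$.

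Put events of amplitude $C$ on all the sets $P_i$ and nowhere else. The coupling to events is $g\le\gamma$ on $Q_i$ and zero elsewhere.

*Step 2. The noise and a feasible point.* Let $M_0=\theta_-/\rho$. Define $\mathbf u$ and $\mathbf x$ by the table below. Its last column is computed from $\mathbf r=\mathbf u-\mathbf F\mathbf x$.

| | $u$ | $x$ | $r$ |
|---|---|---|---|
| $P_i$ | $\theta_+$ | $(\theta_-+M_0+\mu_i)/g$ | $\Delta-(1/g-\rho)\mu_i$ |
| $Q_i$ | $\theta_-$ | $-(M_0+\mu_i)$ | $0$ |
| $J_i$ | $\theta_+-\frac\rho2(\mu_i+\mu_{i+1})$ | $0$ | $2\theta$ |

By the choice of $\delta$, all entries of $\mathbf u$ lie in $[\theta_-,\theta_+]$, and the residual on $P_i$ lies in $(0,2\theta]$. Fix any $C>(\theta_-+M_0+\delta)/g$. Then (R1) holds and $\mathbf c=\mathbf c^0-\mathbf x$ is feasible. This vector is positive on $P_i$, equals $M_0+\mu_i$ on $Q_i$ and vanishes at $J_i$.

*Step 3. Optimality.* Let $\omega=K(1-\rho)/\rho^2>0$. Let $\mathbf y$ equal $0$ on $P_i$, $1/\rho$ on $Q_i$ and $-\omega$ at $J_i$. Then $\mathbf F\mathbf y$ equals

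$$1\ \text{ on }P_i,\qquad \frac1\rho-\frac{\rho\omega}{K}=1\ \text{ on }Q_i,\qquad1-\omega\ \text{ at }J_i.$$

Lemma 6 applies, so $\mathbf c$ is optimal. Both $\mathbf c$ and $\mathbf r$ are positive on $P_i$, as used in Corollary 3.

*Step 4. Property (R2).* Let $\hat{\mathbf c}$ be an $\eta$-solution, and let $z_i$ be the average of $\mathbf d=\hat{\mathbf c}-\mathbf c$ over $Q_i$. By (13),

$$\omega\sum_i\big(\hat c_{J_i}+|(\mathbf F\mathbf d)_{J_i}|\big)=O(\eta q).$$

Since $(\mathbf F\mathbf d)_{J_i}=\hat c_{J_i}+\frac\rho2(z_i+z_{i+1})$, we get $\sum_i|z_i+z_{i+1}|=O(\eta q)$. Now (14) gives $\max_i|z_i|=O(\eta q)$, which implies (R2). □

### IV. Proof of Lemma 8 for $\rho\ge1$

*Step 1. The network.* Here $\theta_-/\theta_+<\min\{\gamma,1\}$. Choose integers $1\le k<K$ such that $g=k/K$ satisfies $\theta_-/\theta_+<g\le\gamma$. Put $\delta=(g\theta_+-\theta_-)/2$ and $M_0=0$.

Cell $i$ consists of a set $P_i$ of $k$ sensors and a set $Q_i$ of $K$ sensors. Couple each pair in $P_i\times Q_i$ with weight $1/K$, and each pair in $Q_i\times Q_{i+1}$ with weight $(1-g)/(2K)$. Every row sum of $\mathbf A$ equals $1\le\rho$.

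Put events of a fixed amplitude $C>\theta_++\delta$ on the sets $P_i$. The coupling to events is at most $g\le\gamma$.

*Step 2. The noise and an optimum.* Let $\mathbf x$ equal $\theta_++\mu_i$ on $P_i$ and $-\mu_i$ on $Q_i$, and define $\mathbf u=\mathbf F\mathbf x$. Then

$$u=\theta_+\ \text{ on }P_i,\qquad u=g\theta_+-\frac{1-g}2(\mu_{i-1}+2\mu_i+\mu_{i+1})\ \text{ on }Q_i.$$

These values lie in $[\theta_-,\theta_+]$, and (R1) holds. The vector $\mathbf c=\mathbf c^0-\mathbf x$ is nonnegative, equals $\mu_i$ on $Q_i$ and has zero residual. The vector $\mathbf y=\frac12\mathbf 1$ satisfies $\mathbf F\mathbf y=\mathbf 1$, so $\mathbf c$ is optimal by Lemma 6.

*Step 3. Property (R2).* For an $\eta$-solution, (13) gives $\|\mathbf F\mathbf d\|_1\le4\eta L$. Let $p_i$ and $z_i$ be the averages of $\mathbf d$ over $P_i$ and $Q_i$. The averages of $\mathbf F\mathbf d$ over these sets are, respectively,

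$$p_i+z_i\qquad\text{and}\qquad z_i+gp_i+\frac{1-g}2(z_{i-1}+z_{i+1}).$$

Put $s_i=z_i+z_{i+1}$. The second average minus $g$ times the first is $\frac{1-g}2(s_{i-1}+s_i)$. Hence $\sum_i|s_{i-1}+s_i|=O(\eta q)$. One application of (14) gives $\max_i|s_i|=O(\eta q)$, and a second gives $\max_i|z_i|=O(\eta q^2)$. □

## Appendix B

We prove Proposition 5. Since $\rho<1$, DLP converges to the unique vector that satisfies (6) everywhere. By Lemma 7, this limit is optimal if and only if its residual is at most $2\theta$.

*Step 1. A comparison function.* Let $W$ act on bounded functions on $\mathbb Z^2$ by summing over the four nearest neighbours with weight $\rho/4$. Let $\chi$ be the indicator of the origin, and put $\Gamma=\sum_{t\ge0}W^t\chi$. Then $\Gamma$ is nonnegative and summable, and $\Gamma=\chi+W\Gamma$. The square lattice has $\binom{2s}s^2$ closed walks of length $2s$ from the origin, so $\Gamma(0)=G$.

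The maximum of $\Gamma$ over $v\ne0$ is attained at the four neighbours of the origin. Indeed, $\Gamma$ takes a common positive value there, and at any other $v\neq0$ it is at most $\rho$ times that maximum.

Let $\sigma(v)=(-1)^{v_1+v_2}$, and call $v$ even or odd accordingly. Define

$$\lambda=\frac1G\Big(\frac\theta{1+\rho}+\frac\varepsilon{1-\rho}\Big),\qquad z=\frac\theta{1+\rho}+\frac{\varepsilon\sigma}{1-\rho}-\lambda\sigma\Gamma.$$

Using $W(\sigma f)=-\sigma Wf$, we find

$$z(0)=0,\qquad z+Wz=\theta+\varepsilon\sigma-\lambda\chi,\qquad(Wz)(0)=\theta_+-\lambda. \tag{15}$$

By (12), $\lambda\le2\theta$ if and only if $\theta\ge\kappa_{\rm grid}(\rho)\varepsilon$, and the cases of equality coincide.

*Step 2. Sufficiency.* The series in (12) gives $1\le G\le1/(1-\rho^2)$, and hence $\kappa_{\rm grid}\ge1$. As $\varepsilon$ is only an upper bound on the noise, we may increase it until $\theta=\kappa_{\rm grid}\varepsilon$. Then $\theta_-\ge0$ and $\lambda=2\theta$.

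By (15) and symmetry, $z=-\theta_-/\rho\le0$ at the neighbours of the origin. On odd points $z$ is an increasing function of $\Gamma$, so $z\le0$ at all of them. At even points other than the origin, (15) then gives $z=\theta_+-Wz\ge0$. Therefore $p=\sigma z$ satisfies

$$p\ge0,\qquad p(0)=0,\qquad(Wp)(0)=\theta_-,\qquad p=\theta\sigma+\varepsilon+Wp\ \text{ away from }0. \tag{16}$$

Let $\mathbf c$ be the limit of DLP. Its residual vanishes where $\mathbf c$ is positive. Take a sensor at which $\mathbf c$ is zero and make it the origin, so that $x_0\ge0$. Put $\xi=[\sigma x]^+$ on the sensors and $\xi=0$ elsewhere. Wherever $\xi(v)>0$,

$$\xi(v)\le\theta\sigma(v)+\varepsilon+(W\xi)(v). \tag{17}$$

For even $v$, this follows from the inequality $x_v\le u_v-(\mathbf A\mathbf x)_v$ in (7). For odd $v$, we have $x_v<0$, so (7) gives $-x_v=(\mathbf A\mathbf x)_v-u_v\le(W\xi)(v)-\theta_-$.

Let $D=\max_v[\xi(v)-p(v)]^+$. If $D>0$ were attained at some $v\ne0$, then $\xi(v)>0$, and (16) and (17) would give $D\le\rho D$. Hence $D=\xi(0)=x_0$, and $\xi\le p+x_0$ everywhere. It follows that

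$$r_0\le\theta_+-x_0+(W\xi)(0)\le\theta_++\theta_--(1-\rho)x_0\le2\theta.$$

*Step 3. Necessity.* Suppose that $\lambda>2\theta$. Place sensors on $\{-R,\dots,R\}^2$ with all nearest-neighbour weights equal to $\rho/4$, and take $u=\theta+\varepsilon\sigma$. Let $\mathbf x^R$ solve

$$x^R_0=0,\qquad(\mathbf F\mathbf x^R)_v=u_v\quad(v\ne0).$$

By diagonal dominance this solution exists, and $\|\mathbf x^R\|_\infty\le\theta_+/(1-\rho)$. Put an event of any amplitude $C\ge\theta_+/(1-\rho)$ at every sensor except the origin. Then $\mathbf c=\mathbf c^0-\mathbf x^R$ is nonnegative, vanishes at the origin and has zero residual elsewhere.

Extend $x^R$ by zero outside the square, and put $d=x^R-z$. This function is bounded independently of $R$, vanishes at the origin and satisfies $d=-Wd$ on the rest of the square. Iterating gives $|d|\le\rho^R\sup|d|$ at the neighbours of the origin. By (15),

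$$r_0=\theta_+-(Wx^R)(0)\longrightarrow\theta_+-(Wz)(0)=\lambda>2\theta\qquad(R\to\infty).$$

For large $R$, the vector $\mathbf c$ thus satisfies (6) everywhere, so it is the limit of DLP. It is infeasible because $r_0>2\theta$. □
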